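# Intersection cuts for one-row corner polyhedra with polynomial denominators can require almost linearly many facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Cornuéjols and Zambelli proved that the nontrivial facets of a corner polyhedron are intersection cuts. For one row and $n$ integer nonbasic variables, lattice-free polyhedra with $n+3$ facets suffice. We show that for every $\varepsilon>0$, polyhedra with $n^{1-\varepsilon}$ facets do not always suffice, even approximately, when the denominator of the row is a polynomial in $n$ whose degree depends on $\varepsilon$. Hence some facets of master cyclic group polyhedra of order $D$ need lattice-free polyhedra with $D^{\Omega(1)}$ facets. We also show that the known $O(\sqrt\Delta)$ bound on the number of integrality constraints describing a pure integer corner polyhedron of determinant $\Delta$ is tight when $\Delta$ is a power of two.

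**Keywords:** integer programming, corner polyhedron, intersection cut, lattice-free set, integrality number

---

Our starting point is a pure integer tableau with rational data,

$$\begin{array}{rcll} x_i&=&\bar b_i-\sum_{j\in N}\bar a_{ij}x_j&\text{for } i\in B\\ x_i&\in&\mathbb Z&\text{for } i\in B\cup N\\ x_j&\ge&0&\text{for } j\in N.\end{array}\tag{1}$$

Let $n=|N|$. The convex hull of the solutions of (1) is Gomory's *corner polyhedron* [12], written $\mathrm{corner}(B)$. The linear relaxation $P(B)$ is a translated cone with apex $\bar x$ and extreme rays $\bar r^j$, $j\in N$. We scale the rays so that $x=\bar x+\sum_{j\in N}x_j\bar r^j$ for all $x\in\mathrm{aff}(P(B))$, and we specify such a point by its nonbasic coordinates.

A closed convex set $C\subseteq\mathbb R^{B\cup N}$ is *lattice-free* if it has no integer point in its interior. When $\bar x$ is an interior point of such a set, Balas [5] showed that the *intersection cut*

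$$\sum_{j\in N}\gamma_jx_j\ge1,\qquad \gamma_j=\inf\{1/\alpha:\ \alpha>0,\ \bar x+\alpha\bar r^j\in C\},\tag{2}$$

is valid for $\mathrm{corner}(B)$. An inequality is *nontrivial* if it does not follow from $x_j\ge0$, $j\in N$.

**Theorem 1.** *(Conforti, Cornuéjols and Zambelli [10]) If $\mathrm{corner}(B)$ is nonempty, then it has dimension $n$, and each of its nontrivial facets is defined by an intersection cut.*

We ask whether the sets $C$ in this theorem can be chosen much simpler than those built in its proof. Our main measure is the number of facets of $C$, which is the number of terms in the disjunction behind the cut. Most of the paper concerns a single row

$$x_0=\frac fD-\sum_{j=1}^n\frac{c_j}{D}x_j,\tag{3}$$

where $D$, $f$ and the $c_j$ are integers with $0<f,c_j<D$. Integrality of $x_0$ means that $\sum_jc_jx_j\equiv f \pmod D$. The case $n=D-1$, $c_j=j$ gives the *master cyclic group polyhedron* of order $D$.

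**Remark 2.** *For (3), the construction of [10] needs at most $n+3$ facets. Indeed, if $\gamma\geq 0$ and $\sum_j\gamma_jx_j\ge1$ is valid for the nonempty polyhedron $\mathrm{corner}(B)$, then it is the intersection cut of the lattice-free polyhedron given by*
$$\textstyle\sum_j\gamma_jx_j\le1,\qquad x_j\ge-1\ \ (j=1,\dots,n),\qquad |Dx_0+\sum_jc_jx_j-f|\le1 .$$

Theorem 5 shows that $n+3$ cannot be replaced by $n^{1-\varepsilon}$, even if $D$ is polynomial in $n$ and a large approximation error is allowed. Theorem 8 gives a tight bound for a second measure, the dimension of a space in which all the sets $C$ can be chosen.

Averkov, Basu and Paat [2] studied the number of facets when there are $m$ rows and the nonbasic variables are continuous. They proved that a constant-factor approximation needs more than $2^{m-1}$ facets, or more than $m$ if the factor may depend on the denominator of $\bar x$. These bounds grow only with the number of rows. For the one-row pure integer set (3), Basu and Molinaro [7] proved that split cuts, which use two facets, can be arbitrarily weak.

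Our proof produces many integer points of $\mathrm{aff}(P(B))$, few of which can be cut off by the same facet of $C$. This is a graph version of the hiding sets of Kaibel and Weltge [13]. The difficulty is to keep $D$ small, and for this the graph must be represented in bounded dimension. Kwan, Sauermann and Zhao [15] used polynomials to build nonnegative matrices of small rank and large nonnegative rank. We also use polynomials, but their rank grows with $n$, which we cannot afford.

The next two lemmas construct the graph. They use three known methods: a Fourier form of Hoffman's bound (see Bachoc et al. [3]), the counting of independent sets of Kleitman and Winston [14] and Alon and Rödl [1], and the randomized graph products of Berman and Schnitger [8].

Fix an integer $d\ge3$ and let $\Omega=[0,1]^{2d+1}$. Define
$$Q(u,v)=|u|^2-|v|^2\qquad\text{for } u\in\mathbb R^{d+1},\ v\in\mathbb R^d.$$
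Given $0<\theta<1$, two points $p,p'\in\Omega$ are *$\theta$-adjacent* if

$$\theta^2\le Q(p-p')\le(\theta+\theta^{3d})^2.\tag{4}$$

This relation is symmetric, and no point is $\theta$-adjacent to itself.

**Lemma 3.** *Let $\theta$ be sufficiently small in terms of $d$, and let $s=2\lceil\theta^{-5d}\rceil$. The probability that no two of $s$ independent uniform points of $\Omega$ are $\theta$-adjacent is at most $(4\theta^{d-2})^{s/2}$.*

*Proof.* We write $|A|$ for the volume of a set $A$, and $K_1,K_2,K_3$ for positive constants depending only on $d$. Put $\delta=\theta^{3d}$. Choose independently

- a vector $V\in\mathbb R^d$ with density $e^{-\pi|v|^2}$,
- a number $T$ uniformly in $[\theta,\theta+\delta]$,
- a Haar distributed orthogonal matrix $O$ of order $d+1$.

Let $U=O(V,T)$, and let $\nu$ be the law of $(U,V)$. Since $Q(U,V)=T^2$, the measure $\nu$ is concentrated on differences that satisfy (4).

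*(i) The measure $\nu$ has a density bounded by $K_1\theta^{-4d}$.*

Given $V$, the law of $U$ is rotation invariant. The length $|U|=(|V|^2+T^2)^{1/2}$ is at least $\theta$, and its density at $\rho$ is at most $\rho/(\theta\delta)$. Dividing by the area of the sphere of radius $\rho$ in $\mathbb R^{d+1}$ bounds the conditional density of $U$ by $K_1\rho^{1-d}/(\theta\delta)\le K_1\theta^{-4d}$. The density of $V$ is at most 1, so (i) follows.

Let $\hat\nu(\xi)=\int e^{-2\pi i\xi\cdot h}\,d\nu(h)$ and $\rho_0=1/(3\sqrt{2d+1})$.

*(ii) We have $\operatorname{Re}\hat\nu(\xi)\ge-K_2\theta^{d-1}$ for all $\xi$, and $\operatorname{Re}\hat\nu(\xi)\ge1/4$ when $|\xi|\le\rho_0$.*

Write $\xi=(\eta,\zeta)$ with $\eta\in\mathbb R^{d+1}$. The vector $Y=O^{\mathsf T}\eta$ is uniform on the sphere of radius $|\eta|$. Let $Y'$ consist of its first $d$ coordinates. Then $\eta\cdot U=Y'\cdot V+Y_{d+1}T$, and integration over $V$ gives
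$$\operatorname{Re}\hat\nu(\xi)=\mathbb E\left[\cos(2\pi Y_{d+1}T)\,e^{-\pi|Y'+\zeta|^2}\right].$$
If $|\eta|\le1/(8\theta)$, the cosine is nonnegative because $T\le2\theta$. If $|\xi|\le\rho_0$, both factors are at least $1/2$, since $\theta$ is small and $|Y'+\zeta|^2\le2\rho_0^2$.

Suppose that $|\eta|>1/(8\theta)$. The first $d-1$ coordinates of $Y$ are uniform in the ball of radius $|\eta|$ in $\mathbb R^{d-1}$, by Archimedes' projection theorem. Their density is therefore at most $K_2\theta^{d-1}$. Keeping only these coordinates in the exponential, and using $\int_{\mathbb R^{d-1}}e^{-\pi|y|^2}dy=1$, we get $|\operatorname{Re}\hat\nu(\xi)|\le K_2\theta^{d-1}$. This proves (ii).

*(iii) Every measurable $A\subseteq\Omega$ with $|A|\ge\theta^{d-2}$ contains a point whose neighbours in $A$ have volume at least $\theta^{5d}$.*

If $|\xi|\le\rho_0$, then on $\Omega$ the phase $2\pi\xi\cdot p$ stays within $\pi/3$ of its value at the centre. Hence $|\hat 1_A(\xi)|\ge|A|/2$. By Plancherel's theorem and (ii),
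$$\int_A\nu(A-p)\,dp=\int|\hat1_A(\xi)|^2\operatorname{Re}\hat\nu(\xi)\,d\xi\ \ge\ 2K_3|A|^2-K_2\theta^{d-1}|A|\ \ge\ K_3|A|^2 .$$
So some $p\in A$ has $\nu(A-p)\ge K_3\theta^{d-2}$. By (i), its neighbours in $A$ have volume at least $(K_3/K_1)\theta^{5d-2}\ge\theta^{5d}$. This proves (iii).

Now reveal the random points $p_1,\dots,p_s$ in order. Let $A_i$ be the set of points of $\Omega$ adjacent to none of $p_1,\dots,p_{i-1}$. Let $A_i'$ be the set of points of $A_i$ whose neighbours in $A_i$ have volume less than $\theta^{5d}$. By (iii), $|A'_i|<\theta^{d-2}$.

Suppose that no two of the points are adjacent. Then $p_i\in A_i$ for every $i$. Whenever $p_i\notin A_i'$ we have $|A_{i+1}|\le|A_i|-\theta^{5d}$, so this happens at most $s/2$ times. Thus $p_i\in A_i'$ for at least $s/2$ indices. Since $A_i'$ depends only on the earlier points, this has probability at most $\theta^{(d-2)s/2}$ for any given set of $s/2$ indices. There are at most $2^s$ such sets. □

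We denote by $\Gamma(a)$ the set of neighbours of a vertex $a$ in a graph.

**Lemma 4.** *For every $0<\varepsilon<1$ there are integers $\ell\ge 2$ and $h\geq 1$ with the following property. For every sufficiently large $q$ there exist a graph $G$ on $\{1,\dots,q\}$ with independence number at most $q^\varepsilon$, vectors $w^1,\dots,w^q\in\{0,1,\dots,q^h\}^\ell$ with last coordinate $1$, and vectors $\beta^1,\dots,\beta^q\in\mathbb R^\ell$ such that*

$$\beta^a\cdot w^b\ge0\ \text{ for all } a,b,\qquad \beta^a\cdot w^a>\sum_{b\in\Gamma(a)}\beta^a\cdot w^b\ \text{ for all } a.\tag{5}$$

*Proof.* Fix $d$ with $15/(d-2)<\varepsilon$, and put $\theta=q^{-3/(d(d-2))}$. The number $s$ of Lemma 3 is then $2\lceil q^{15/(d-2)}\rceil$, which is at most $q^\varepsilon$ for large $q$.

Choose points $p^a=(p^a_1,\dots,p^a_d)\in\Omega^d$, $a=1,\dots,q$, uniformly and independently. Join $a$ to $b$ in $G$ if $p^a_i$ and $p^b_i$ are $\theta$-adjacent for at least one $i$. The $d$ components are independent, so by Lemma 3 the expected number of independent sets of size $s$ is at most
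$$q^s(4\theta^{d-2})^{ds/2}=(2^dq^{-1/2})^s<1 .$$
Fix a choice for which there is no such set.

Obtain $\tilde p^a$ from $p^a$ by rounding every coordinate down to a multiple of $1/q$. This changes each value $Q(p^a_i-p^b_i)$ by at most $2(2d+1)/q$. Since $1/q\le\theta^{4d}$, the change is at most $\theta^{3d+1}$ for large $q$. Define the nonnegative polynomials
$$F_a(p)=\prod_{i=1}^d\big(Q(\tilde p^a_i-p_i)-\theta^2\big)^{2d},\qquad p=(p_1,\dots,p_d).$$
They have degree $h=4d^2$, and $F_a(\tilde p^a)=\theta^{4d^2}$.

Let $b\in\Gamma(a)$. By (4), one of the $d$ numbers $Q(\tilde p^a_i-\tilde p^b_i)-\theta^2$ has absolute value at most $4\theta^{3d+1}$. The others have absolute value at most $d+1$. For large $q$ their product has absolute value at most $\theta^{3d}$, and therefore
$$F_a(\tilde p^b)\le\theta^{6d^2}=q^{-6d/(d-2)}F_a(\tilde p^a)<F_a(\tilde p^a)/q .$$

Let $w^b$ list the values at the integer vector $q\tilde p^b$ of all monomials of degree at most $h$, with the constant monomial last. The number $\ell$ of these monomials depends only on $d$. Let $\beta^a$ list the coefficients of the polynomial $y\mapsto F_a(y/q)$. Then $\beta^a\cdot w^b=F_a(\tilde p^b)$, and (5) follows. □

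The following theorem is our main result. With $D=n^{\kappa+1}$, for example, the cuts in (b) underestimate the minimum of $\sum_j x_j$ by a factor of more than $n$.

**Theorem 5.** *For every $0<\varepsilon<1$ there is a constant $\kappa$ with the following property. For every sufficiently large even $n$ and every integer $D\ge n^\kappa$, there is a row (3) with $n$ nonbasic variables and denominator $D$ such that*

*(a) $\mathrm{corner}(B)$ is nonempty, and all its points satisfy $\sum_{j=1}^nx_j>Dn^{1-\kappa}$;*

*(b) the point of $P(B)$ with $x_1=\dots=x_n=1$ satisfies every intersection cut defined by a lattice-free polyhedron with at most $n^{1-\varepsilon}$ facets.*

*In particular, some nontrivial facet-defining inequality of $\mathrm{corner}(B)$ is not implied by $P(B)$ and all these cuts together.*

*Proof.* Let $q=n/2$, and apply Lemma 4 with $\varepsilon/2$ in place of $\varepsilon$. For large $n$, the chromatic number of $G$ is at least $q^{1-\varepsilon/2}>n^{1-\varepsilon}$. For each vertex $a$ put
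$$y^a=\sum_{b\in\Gamma(a)}w^b-w^a .$$
By (5), $\beta^a\cdot y^a<0$. Hence $y^a$ is not a nonnegative combination of $w^1,\dots,w^q$.

We aggregate the $\ell$ coordinates into one in the classical way. Let $M=4q^{h+1}$ and $\iota(w)=\sum_{i=1}^\ell w_iM^{i-1}$. The last coordinate of $w^b$ is 1, so
$$M^{\ell-1}\le\iota(w^b)\le2M^{\ell-1},\qquad|\iota(y^a)|\le2qM^{\ell-1}.$$
Define
$$f=8qM^{\ell-1}+1,\qquad c_a=2\iota(w^a),\qquad c_{q+a}=f-2\iota(y^a)\qquad(a=1,\dots,q).$$
Then $0<c_j<2f$ for all $j$, and $c_{q+a}>f/2$ for all $a$. Choose $\kappa$, depending only on $\ell$ and $h$, so that $2fn\le n^\kappa$. For $D\geq n^\kappa$ these data define a row (3).

*(i) The equation $\sum_jc_jx_j=f$ has no solution in nonnegative integers.*

Suppose that $x$ is a solution. Since $f$ is odd and $c_1,\dots,c_q$ are even, $x_{q+a}\ge1$ for some $a$. Since $c_{q+1},\dots,c_{2q}$ all exceed $f/2$, we have $x_{q+a}=1$, and the other variables with index above $q$ vanish. Therefore $\sum_{b\le q}x_b\,\iota(w^b)=\iota(y^a)$, which implies $\sum_{b\le q}x_b\le2q$.

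The integer vector $\sum_{b\le q}x_bw^b-y^a$ thus has entries of absolute value at most $3q^{h+1}<M$, and $\iota$ maps it to 0. It must be the zero vector, since otherwise its first nonzero entry would be divisible by $M$. This makes $y^a$ a nonnegative combination of the $w^b$, a contradiction.

For $a=1,\dots,q$ define the integer vector
$$z^a=e_{q+a}-e_a+\sum_{b\in\Gamma(a)}e_b\in\mathbb Z^n.$$
It satisfies $\sum_jc_jz^a_j=f$. Together with $x_0=0$, it is an integer point of $\mathrm{aff}(P(B))$.

*(ii) Statement (a) holds.*

Adding $D$ to the negative coordinate of $z^a$ gives a solution of (1), so $\mathrm{corner}(B)$ is nonempty. For any solution, $\sum_jc_jx_j$ is nonnegative and congruent to $f$ modulo $D$. By (i) it is at least $f+D$. Hence $\sum_jx_j>D/(2f)\ge Dn^{1-\kappa}$, and this passes to convex combinations.

*(iii) Statement (b) holds.*

Let $C$ be a lattice-free polyhedron with $t\le n^{1-\varepsilon}$ facets and with $\bar x$ in its interior. Write
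$$C=\{x:\ g^i\cdot(x-\bar x)\le1,\ i=1,\dots,t\},\qquad g_{ij}=g^i\cdot\bar r^j.$$
The coefficients of the cut (2) are $\gamma_j=\max\{0,g_{1j},\dots,g_{tj}\}$.

No $z^a$ is in the interior of $C$. So for each $a$ there is an index $i(a)$ with $\sum_jg_{i(a)j}z^a_j\ge1$. Since $t$ is less than the chromatic number of $G$, there are adjacent vertices $a,b$ with $i(a)=i(b)=i$.

The only negative entry of $z^a$ is $z^a_a=-1$, and it is cancelled by $z^b_a=1$. The same holds with $a$ and $b$ exchanged. Thus $z=(z^a+z^b)/2$ lies in $[0,1]^n$, and
$$1\le\sum_jg_{ij}z_j\le\sum_j\gamma_jz_j\le\sum_j\gamma_j .$$
This proves (iii).

Finally, by (a) the point in (b) lies outside $\mathrm{corner}(B)$. Since it belongs to $P(B)$ and $\mathrm{corner}(B)$ has dimension $n$, it violates a nontrivial facet-defining inequality. □

The argument in (iii) applies to any disjunction. Suppose that at most $n^{1-\varepsilon}$ convex sets cover the integer points of $\mathrm{aff}(P(B))$. Then one of them contains $z^a$ and $z^b$ for two adjacent vertices, and hence a point of $P(B)$ with nonbasic coordinates in $[0,1]$. The all-ones point therefore satisfies every cut $\sum_j\gamma_jx_j\geq1$ with $\gamma\ge0$ derived from this disjunction.

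The bound on $D$ is the essential part of Theorem 5. If we allow $D=n^{O(n)}$, we can take $G$ complete and $w^a=(e_a,1)$, and the same proof shows that $n/2$ facets are needed. We do not know whether a linear bound holds with polynomial $D$.

By Remark 2, lattice-free polyhedra with $D+2$ facets describe the master cyclic group polyhedra of order $D$. The next corollary shows that a power of $D$ is necessary. The exponent that we obtain is small, and we have not tried to optimize it.

**Corollary 6.** *There is a constant $\sigma>0$ such that, for every sufficiently large $D$, some master cyclic group polyhedron of order $D$ has the following property. There is a point $x^*\ge0$ that satisfies all intersection cuts defined by lattice-free polyhedra with at most $D^\sigma$ facets, while $\sqrt D\,x^*$ is not in the master polyhedron. In particular, some nontrivial facet is not defined by any of these cuts.*

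*Proof.* Apply Theorem 5 with $\varepsilon=1/2$, taking for $n$ the largest even integer with $n^{2\kappa}\le D$. For large $D$ we have $n^{1/2}\ge D^\sigma$, where $\sigma=1/(5\kappa)$. Consider the master polyhedron with the right-hand side $f$ of that theorem. Let $\varphi:\mathbb R^n\to\mathbb R^{D-1}$ be the linear map with $\varphi(e_j)=e_{c_j}$, and let $x^*=\varphi(1,\dots,1)$.

The vectors $\varphi(z^a)$ are integer solutions of the master congruence. For adjacent $a,b$, the midpoint of $\varphi(z^a)$ and $\varphi(z^b)$ lies between $0$ and $x^*$ in every coordinate. So the proof of (iii) shows that $x^*$ satisfies all the cuts in question.

Consider the face of the master polyhedron on which every variable with index outside $\{c_1,\dots,c_n\}$ vanishes. By (a), its points have coordinate sum greater than $Dn^{1-\kappa}\ge n\sqrt D$. The same variables vanish at $x^*$ and at $\sqrt D\,x^*$, whose coordinate sums are $n$ and $n\sqrt D$. Hence neither point is in the master polyhedron, and $x^*$ violates a nontrivial facet-defining inequality. □

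We turn to the second measure and allow several rows. Let $W$ be an integer matrix with $k$ rows and with columns indexed by $B\cup N$. We say that $W$ *describes* $\mathrm{corner}(B)$ if every $x\in P(B)$ with $Wx\in\mathbb Z^k$ belongs to $\mathrm{corner}(B)$. The least such $k$ is the *integrality number* of Paat, Schlöter and Weismantel [16].

This number bounds the dimension needed in Theorem 1 when all the cuts share one projection. Suppose that every nontrivial facet comes from a set $C=\{x:Wx\in K\}$, where $K\subseteq\mathbb R^k$ is lattice-free and has $W\bar x$ in its interior. Then $W$ describes $\mathrm{corner}(B)$, because $W$ maps each point of $P(B)$ violating (2) into the interior of $K$.

It is proved in [16] that the integrality number is at most $4\sqrt\Delta+\log_2\Delta$ for any system of $n$ inequalities in $n$ integer variables whose matrix is integral with determinant $\pm\Delta\neq0$. The lower bounds of Bader et al. [4] and of Cevallos, Weltge and Zenklusen [9] concern combinatorial polytopes rather than such cones. We show that the order $\sqrt\Delta$ is correct, by adapting Forster's method for sign rank [11]. We need the following standard result, proved by Forster for vectors in general position.

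**Lemma 7.** *(Barthe [6], Forster [11]) Let $(v_g)_{g\in X}$ be a finite family of nonzero vectors spanning a real space $S$ of dimension $j$. Assume that every subspace $S'$ with $0<\dim S'<j$ contains fewer than $|X|\dim S'/j$ members of the family. Then $S$ has an inner product for which the unit vectors $\hat v_g=v_g/\|v_g\|$ satisfy $\sum_{g\in X}\langle a,\hat v_g\rangle^2=|X|/j$ for every unit vector $a\in S$.*

Let $\Delta=2^m$, let $N$ be the set of nonzero vectors in $\{0,1\}^m$, and fix $f\in N$. Consider (1) with the $m$ rows

$$x_i=\frac{f_i}2-\sum_{g\in N}\frac{g_i}2\,x_g,\qquad i=1,\dots,m.\tag{6}$$

Its solutions correspond to the nonnegative integer vectors with $\sum_g x_g\,g\equiv f\pmod 2$. Solving (6) for the $m$ variables $x_g$ indexed by unit vectors turns $P(B)$ into a system of $n$ inequalities in $n$ integer variables with determinant $\pm\Delta$. So the upper bound of [16] applies.

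**Theorem 8.** *For every $m\geq 1$, an integer matrix that describes the corner polyhedron of (6) has at least $\frac12\sqrt{\Delta-1}$ rows.*

*Proof.* Let $W$ be such a matrix, with $k$ rows. Put $v_g=W\bar r^g$ for $g\in N$, so that $2v_g\in\mathbb Z^k$. Sums and products of vectors in $\{0,1\}^m$ are taken modulo 2.

*(i) If $u\cdot f=u\cdot g=1$, then $v_g$ is not in the real span of $\{v_h:\ h\in N,\ u\cdot h=0\}$.*

Suppose that $v_g=\sum_{u\cdot h=0}\lambda_hv_h$. Start from the solution of (1) with $x_g=1$, with $x_{f+g}=1$ if $g\ne f$, and with all other nonbasic variables zero. Set $x_g$ to 0, and increase $x_h$ by $\lambda_h+2L$ for every $h\in N$ with $u\cdot h=0$, where $L$ is a large integer.

The new point lies in $P(B)$, and its image under $W$ is still integral. Since $u\cdot(f+g)=0$, all its variables $x_h$ with $u\cdot h=1$ vanish. But $u\cdot f=1$ makes $\sum_{u\cdot h=1}x_h\ge1$ valid for $\mathrm{corner}(B)$. This contradiction proves (i).

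For each $g\in N$, at least $\Delta/4$ vectors $u$ satisfy $u\cdot f=u\cdot g=1$. In particular, (i) shows that $v_g\neq0$.

Choose a nonzero subspace $S\subseteq\mathbb R^k$ that maximizes $|\{g:v_g\in S\}|/\dim S$ and, subject to this, has the smallest dimension. Let $X=\{g:v_g\in S\}$ and $j=\dim S$. Comparison with $\mathbb R^k$ gives $|X|\ge j(\Delta-1)/k$. By the choice of $S$, Lemma 7 applies to $(v_g)_{g\in X}$. We use the inner product that it provides.

Fix $g_0\in X$, and let $Y=\{u:\ u\cdot f=u\cdot g_0=1\}$.

*(ii) We have $|X||Y|\le\Delta j^2$.*

By (i), for each $u\in Y$ there is a unit vector $a_u\in S$ orthogonal to all $v_g$ with $g\in X$ and $u\cdot g=0$. Therefore
$$\frac{|X||Y|}{j}=\sum_{u\in Y}\sum_{g\in X}\langle a_u,\hat v_g\rangle^2=-\sum_{u\in Y}\sum_{g\in X}(-1)^{u\cdot g}\,\langle a_u\otimes a_u,\ \hat v_g\otimes\hat v_g\rangle .$$
The matrix $\big((-1)^{u\cdot g}\big)$ is a submatrix of a Hadamard matrix of order $\Delta$, so its operator norm is at most $\sqrt\Delta$. The tensors are unit vectors. Applying the norm bound in each coordinate of $S\otimes S$, and then the Cauchy–Schwarz inequality, bounds the right-hand side by $\sqrt{\Delta|X||Y|}$. This proves (ii).

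Substituting $|X|\ge j(\Delta-1)/k$ and $|Y|\ge\Delta/4$ in (ii) gives $(\Delta-1)/4\le jk\le k^2$. □
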